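\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill\ensuremath{\square}}

\title{Counting Cuts: An Elementary Proof of the Bounded-Loss\\ PAC Guarantees for Certified Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruning threshold guarded by a verifier can be learned from few examples, and an unguarded
commitment threshold cannot. Li and Hai made this precise for their CASP framework. On Set Cover
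instances with at most $K$ sets, the first task takes $\tilde O(\varepsilon^{-2}\log K)$ samples,
while the second has no distribution-free rate and takes $\Omega(R/\varepsilon^2)$ samples when
costs vary by a factor $R$. We give a short proof whose only tool beyond basic probability is
Hoeffding's inequality. For the upper bound we group thresholds by the expected number of sets
they cut, which leaves finitely many averages to control before any sample is drawn. Both negative
statements come from one system of three sets and one use of Cauchy--Schwarz. The same lemmas
answer the question that Li and Hai left open. For fixed $K$, and up to logarithms, learning the
commitment threshold takes $R/\varepsilon^2$ samples, whereas uniform convergence takes
$R^2/\varepsilon^2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
An algorithm for an NP-hard problem can use a prediction in two ways. It can place the predicted
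items in its solution, or it can discard items once a check has shown that little is lost.
\citet{casp} develop the second option under the name CASP (Certificate-Augmented Solution
Pruning). Their title result is that the check also decides whether the algorithm can be tuned from
data. The two threshold classes obey the same logarithmic bound on pseudo-dimension, but only the
checked one has a sample complexity independent of the costs. This is their boundedness contrast
with its quantitative companion (their Theorems 21 and 22), and we call the pair the \emph{main
theorem}.

Their upper bound is brief because it invokes the general uniform-convergence theorem for classes
of finite pseudo-dimension, which rests on symmetrization and a bound on covering numbers. Their
negative half uses a heavy-tail lemma and then a separate argument through total variation,
relative entropy and Pinsker's inequality. We show that the theorem needs none of these.

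\subsection{Our approach}
As a threshold rises, the loss may move up and down, but the number of sets below the threshold
only grows. That number is an integer, and the loss cannot change while it stays fixed. So if its
\emph{expectation} rises by at most $\gamma$ across an interval, then on all but a $\gamma$
fraction of instances the loss is constant on the \emph{whole} interval. About $K/\gamma$ such
intervals cover the line. They do not depend on the sample, so a plain union bound applies.

On the negative side it is enough to prove the bound $\Omega(R/\varepsilon^2)$ with a scorer that
does not depend on $R$. Letting $R$ grow then rules out every distribution-free rate.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{An elementary proof.} Theorem~\ref{thm:main} is the main theorem, with solver
timeouts allowed and with explicit constants. Its proof is
Appendices~\ref{pf:cells}--\ref{pf:main} and uses no result of \citet{casp}.
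Table~\ref{tab:tools} lists what has been replaced.
\item \textbf{The order of the spread dependence.} \citet{casp} ask whether their upper bound of
order $R^2/\varepsilon^2$ for commitment is tight. Up to logarithms it is tight for uniform
convergence, and it is too large by a factor $R$ for learning (Theorem~\ref{thm:spread}).
\item \textbf{The filtering margin.} Independently of the above, we obtain their closed form for
confidence filtering from one pointwise identity (Proposition~\ref{prop:margin}).
\end{enumerate}

\begin{table}[t]\centering\small
\caption{Ingredients of the two proofs of the main theorem.}\label{tab:tools}
\begin{tabular}{lll}\toprule
Claim & \citet{casp} & This paper\\\midrule
Loss bound, pseudo-dimension & LP rounding, counting & unchanged\\
Sample bound & Pollard's theorem & Lemma~\ref{lem:cells}, Hoeffding\\
$\Omega(R/\varepsilon^2)$ & total variation, KL, Pinsker & Cauchy--Schwarz\\
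No distribution-free rate & separate heavy-tail lemma & previous row with $R\to\infty$\\
\bottomrule\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Data-driven algorithm configuration.}
The usual analysis of a tunable parameter counts breakpoints to bound the pseudo-dimension
\citep{gupta} and then applies the theory of \citet{pollard}. The most direct alternative we know
is that of \citet[Lemma B.4]{bsv}, who count the pieces on a sample and apply Massart's lemma.
\citet{sharma} extend it to a bound on the expected number of pieces. Because those pieces depend
on the sample, both papers also need the Rademacher generalization theorem, and with it
symmetrization and a bounded-differences inequality. Fixing the partition in advance removes all
three steps.

\paragraph{Bracketing.}
Enclosing a class between finitely many pairs of functions is the classical bracketing method.
Cutting the line at quantiles is how the Glivenko--Cantelli theorem is proved, and the same device
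handles monotone processes \citep[Sections 2.4 and 2.11]{vdvw}. We claim no novelty for the
method. Our observation is that the monotone cut count supplies brackets for a loss that is not
itself monotone. The principle behind Theorem~\ref{thm:spread}(i), that a small optimal loss
speeds up learning, is also well known \citep{lls}.

\paragraph{Lower bounds and rounding.}
Reducing learning to a test between two distributions is Le Cam's method, and
Lemma~\ref{lem:test} is its standard $\chi^2$ form \citep[Chapter 2]{tsybakov}. The idea of
mixing a greedy trap with a rare expensive commitment is from \citet{casp}, as is the three-set
system. We change its costs so that it plays both roles. The rounding argument behind the loss
bound is due to \citet{hochbaum}.

\section{The Framework}\label{sec:framework}
An instance $I$ of Set Cover has a universe $U$ covered by at most $K$ sets $S$, with costs
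$c_S\ge0$ and optimum $\OPT(I)>0$. We take $K\ge3$. The \emph{frequency} $f(I)$ is the largest
number of sets containing one element, and $f\le K$ is its maximum over the instances considered.
The \emph{spread} is $c_{\max}/c_{\min}$. Let $x^\star$ be the solver's optimum of the relaxation
$\min\{\sum_Sc_Sx_S:\ \sum_{S\ni e}x_S\ge1\ \forall e,\ x\ge0\}$. All subroutines are fixed and
deterministic, and the \emph{loss} of a policy is the cost of its output divided by $\OPT(I)$.
The following are the two classes of \citet{casp}.

\begin{definition}[Certified class]
Given $\tau\in[0,1]$, the verifier accepts if $\tau\le1/f(I)$. In that case the sets with
$x^\star_S<\tau$ are deleted and the remaining instance goes to an exact solver. After a rejection
or a timeout, a fixed $\alpha$-approximation is run on $I$. The loss is $\ell_\tau(I)$, and
$\F_C=\{\ell_\tau:\tau\in[0,1]\}$.
\end{definition}

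\begin{definition}[Commitment class]
A scorer gives each set of an instance a real score $s(S)$. Given $t\in\mathbb R$, the policy buys
all sets with $s(S)\ge t$. While elements remain uncovered, it then buys a set of least cost per
newly covered element. The loss is $\ell^+_t(I)$, and $\F^+=\{\ell^+_t:t\in\mathbb R\}$.
\end{definition}

For the class under discussion, $L(t)$ is the expected loss under a distribution $\Dc$, and
$\hat L(t)$ is the average loss on $N$ independent draws from $\Dc$. We say that $N$ samples give
\emph{$(\varepsilon,\delta)$-uniform convergence} if, for every $\Dc$, we have
$\sup_t|\hat L(t)-L(t)|\le\varepsilon$ with probability at least $1-\delta$. A threshold $t$ is
\emph{$\varepsilon$-optimal} if $L(t)\le\inf L+\varepsilon$. Whenever
$\sup_t|\hat L(t)-L(t)|\le\varepsilon$, every minimizer of $\hat L$ is $2\varepsilon$-optimal.
Throughout, $\varepsilon,\delta\in(0,1)$.

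\section{Learnability of Thresholds}\label{sec:learn}
The upper bounds use one structural property, which both classes share.

\begin{definition}[$k$-cut family]\label{def:cut}
A family $\{\ell_t\}$ indexed by a real interval is a \emph{$k$-cut family} if each instance $I$
has a list of at most $k$ numbers $b_j(I)$ such that $\ell_t(I)$ depends on $t$ only through the
\emph{cut count}
\[
  n_t(I)=\#\{j:b_j(I)<t\}.
\]
\end{definition}

For $\F^+$ take the scores, so that $k=K$. For $\F_C$ take the values $x^\star_S$ and the number
$1/f(I)$, so that $k=K+1$. The count tells us which entries of the list lie below $t$, and hence
determines the whole run, including any timeout.

\begin{lemma}[Cells]\label{lem:cells}
Consider a $k$-cut family with values in $[0,B]$, a distribution $\Dc$, and $w>0$. The thresholds
can be partitioned into at most $kB/w+1$ intervals $J$ whose envelopes
$\overline\ell_J=\max_{t\in J}\ell_t$ and $\underline\ell_J=\min_{t\in J}\ell_t$ satisfy
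$\E[\overline\ell_J-\underline\ell_J]\le w$.\footnote{Each $\ell_t$ and $n_t$ is assumed
measurable in $I$. Both are left-continuous in $t$, so extrema over an interval can be taken over
a countable subset and are measurable too.}
\end{lemma}

The cells appear only in the analysis, and the learner need not know them.

\begin{proposition}[Generalization]\label{prop:uc}
For a $k$-cut family with values in $[0,B]$, where $k,B\ge1$, any
\begin{equation}\label{eq:N}
  N\ \ge\ \frac{2B^2}{\varepsilon^2}\,\ln\frac{6kB}{\varepsilon\delta}
\end{equation}
samples give $(\varepsilon,\delta)$-uniform convergence.
\end{proposition}

\section{The Interface Contrast}\label{sec:contrast}

\subsection{Bounded loss}
The lower bounds reduce to telling two coins apart.

\begin{lemma}[Two coins]\label{lem:test}
Let $0<p_-<p_+<1$. Suppose that a possibly randomized test on $N$ independent tosses accepts with
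probability at least $\frac34$ when the bias is $p_+$, and at most $\frac14$ when it is $p_-$. Then
\[
  N\ \ge\ \frac45\cdot\frac{p_-(1-p_-)}{(p_+-p_-)^2}.
\]
\end{lemma}

Recall that the pseudo-dimension $\Pdim$ is the largest $m$ for which some instances
$I_1,\dots,I_m$ and levels $r_1,\dots,r_m$ make $(\mathbf 1\{\ell_t(I_i)>r_i\})_{i\le m}$ take all
$2^m$ values as $t$ varies.

\begin{theorem}[Main theorem of \citealp{casp}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(1)] \emph{Certified class.} All losses in $\F_C$ are at most $B=\max(f,\alpha)$, and
$\Pdim(\F_C)=O(\log K)$. Whatever the spread, uniform convergence holds under~\eqref{eq:N} with
$k=K+1$. For fixed $B$ this is $\tilde O(\varepsilon^{-2}\log K)$ samples.
\item[(2)] \emph{Commitment class.} For every scorer, $\Pdim(\F^+)=O(\log K)$, and the supremum of
the loss over instances of spread at most $R$ lies between $(K-1)R$ and $KR$. On such instances
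\eqref{eq:N} applies with $k=K$ and $B=KR$. With unrestricted spread the loss is unbounded, and
for the scorer $s(S)=|S|$ there is no distribution-free sample bound, either for uniform
convergence or for learning.
\item[(3)] \emph{Spread dependence.} Let $s(S)=|S|$, $R\ge3$ and $\varepsilon\le\frac1{12}$. There
are two distributions on instances with three sets, frequency $2$ and spread at most $R$, such
that any rule that finds an $\varepsilon$-optimal commitment threshold with probability at least
$\frac34$ under each of them uses
\[
  N\ \ge\ \frac{R}{720\,\varepsilon^2}
\]
samples. On these instances $\ell_\tau=1$ for all $\tau\in(0,\frac12]$.
\end{enumerate}
\end{theorem}

As in the original, the last sentence takes for granted that the solver finishes on three sets.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Part (3) was proved for $\varepsilon\le\frac1{36}$, with $3456$ in place of $720$. Part (2) gives
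the stated range $\Theta(R)$, and hence the factor of order $R^2$ in the sample bound. It also
shows that $K$ must be regarded as fixed in that statement.

In part (1), the original proof gives
$O\big(B^2\varepsilon^{-2}(\log K\log\frac B\varepsilon+\log\frac1\delta)\big)$, and
\eqref{eq:N} replaces the product of logarithms by their sum. The original statement treats $B$
as a problem constant and writes $\log\frac1\varepsilon$ for $\log\frac B\varepsilon$. Since
$f\le K$, \eqref{eq:N} gives that form with an absolute constant whenever $\alpha\le K$, as holds
for the greedy and LP-rounding fallbacks.
\end{remark}

For a reader who wants an absolute constant even when $\alpha$ is far larger than $K$, we record
that the term $\log(B/\varepsilon)$ can be dropped. This also follows from known bounds in terms
of pseudo-dimension \citep{lls}. We include a direct proof by the standard dyadic argument.
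Nothing else in the paper depends on it.

\begin{proposition}[Removing the logarithm]\label{prop:logfree}
In Proposition~\ref{prop:uc}, $O(B^2\varepsilon^{-2}\log(2k/\delta))$ samples suffice, with an
absolute implied constant.
\end{proposition}

\subsection{The order of the spread dependence}
Theorem~\ref{thm:main} leaves a gap between $R$ and $R^2$. The two ends belong to different tasks.
Uniform convergence must estimate every threshold, including those whose mean loss is of order
$R$. A learner only has to discard such thresholds. The ones it must compare closely have mean
loss $O(K)$, because committing nothing already achieves that.

\begin{theorem}[Learning versus uniform convergence]\label{thm:spread}
Consider $\F^+$ on instances of spread at most $R$.
\emph{(i)} For every scorer and every $\Dc$, if
\[
  N\ \ge\ \frac{64K^2R}{\varepsilon^2}\,\ln\frac{6K^2R}{\varepsilon\delta},
\]
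then with probability at least $1-\delta$ every minimizer of $\hat L$ is $\varepsilon$-optimal.
\emph{(ii)} For $s(S)=|S|$, $R\ge3$ and $\varepsilon\le\frac1{36}$,
$(\varepsilon,\frac14)$-uniform convergence requires $N\ge(R-2)^2/(340\,\varepsilon^2)$.
\end{theorem}

Thus, for fixed $K$ and a worst-case scorer, learning takes $\tilde\Theta(R/\varepsilon^2)$
samples and uniform convergence takes $\tilde\Theta(R^2/\varepsilon^2)$.

\section{Confidence Filtering}\label{sec:filter}
\citet[Theorem 16]{casp} also compute what is gained by screening a prediction with LP values.
Their Vertex Cover instance is a disjoint union of $n$ edges $\{a_i,b_i\}$, with $c(a_i)=1$ and
$c(b_i)=C>1$, and $g=\lfloor\beta n\rfloor$ unit-cost triangles, where $\beta>0$. The LP values are
$1$ on $a_i$, $0$ on $b_i$ and $\frac12$ on the triangles. Fix an optimum, consisting of all $a_i$
and two vertices of each triangle. The prediction flips the membership of each vertex
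independently with probability $\eta\in[0,1)$.

The \emph{filter} at level $\theta$ buys the predicted vertices of LP value at least $\theta$ and
completes greedily. It returns this cover or the rounded LP cover of cost $n+3g$, whichever costs
less. The \emph{min-combiner} is the case $\theta=0$.

\begin{proposition}[Filtering margin]\label{prop:margin}
For $\theta\in(\frac12,1]$ the filter always has loss $1$. As $n\to\infty$, the expected loss of
the min-combiner tends to
\[
  1+\frac{\min\{h(\eta),\beta\}}{1+2\beta},\qquad h(\eta)=\eta(C-\eta)+\beta\eta(1-\eta)^2 .
\]
The margin vanishes at $\eta=0$ and increases for small $\eta$. It reaches its cap
$\beta/(1+2\beta)$ exactly when $h$ reaches $\beta$, which happens if $C>1+\beta$. In general it
need not reach the cap or be monotone.
\end{proposition}

\section{Conclusion}
The PAC guarantee for certified pruning follows from two facts: the loss is bounded, and it changes
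only when a bounded monotone count changes. The failure of unchecked commitment is already visible
on two elements and three sets. These arguments also determine the dependence on the spread up to
logarithms. We have not optimized the dependence on $K$ in Theorem~\ref{thm:spread}(i). The cell
argument uses the order of the real line, and we make no claim about the separate multi-parameter
and LP-degeneracy theorems of \citet{casp}.

\begin{thebibliography}{99}
\bibitem[Balcan et~al.(2020)]{bsv}
M.-F. Balcan, T. Sandholm, and E. Vitercik.
Refined bounds for algorithm configuration: The knife-edge of dual class approximability.
arXiv:2006.11827, 2020.
\bibitem[Gupta and Roughgarden(2017)]{gupta}
R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection.
\emph{SIAM Journal on Computing}, 46(3):992--1017, 2017.
\bibitem[Hochbaum(1982)]{hochbaum}
D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems.
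\emph{SIAM Journal on Computing}, 11(3):555--556, 1982.
\bibitem[Hoeffding(1963)]{hoeffding}
W. Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.
\bibitem[Li and Hai(2026)]{casp}
H. Li and M. Hai. CASP: Learning-augmented offline approximation with verifiable certificates and
bounded-loss PAC guarantees. arXiv:2607.14545, 2026.
\bibitem[Li et~al.(2001)]{lls}
Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning.
\emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.
\bibitem[Pollard(1984)]{pollard}
D. Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.
\bibitem[Sharma and Suggala(2025)]{sharma}
D. Sharma and A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits.
arXiv:2501.02926, 2025.
\bibitem[Tsybakov(2009)]{tsybakov}
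A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van der Vaart and Wellner(1996)]{vdvw}
A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}.
Springer, 1996.
\end{thebibliography}

\appendix
\section{Proofs}
The first four subsections prove the main theorem. The last three prove the supplementary results.

\subsection{Proof of Lemma~\ref{lem:cells}}\label{pf:cells}
The function $t\mapsto\E n_t$ is nondecreasing with values in $[0,k]$. Take as cells the level
sets of $\lfloor(B/w)\,\E n_t\rfloor$. They are intervals, and there are at most $kB/w+1$ of them.
For a cell $J$ and any instance,
\[
  \overline\ell_J-\underline\ell_J\ \le\ B\Big(\max_{t\in J}n_t-\min_{t\in J}n_t\Big),
\]
since both sides vanish if $n_t$ is constant on $J$, and otherwise the right side is at least $B$.
As $n_t$ is monotone in $t$, monotone convergence shows that the right side has expectation
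$B(\sup_J\E n_t-\inf_J\E n_t)\le w$. \done

\subsection{Proof of Proposition~\ref{prop:uc}}
By \citet{hoeffding}, an average of $N$ independent variables in $[0,B]$ exceeds its mean by more
than $u$ with probability at most $e^{-2Nu^2/B^2}$, and the same holds below the mean. Take the
cells for $w=\varepsilon/2$, and write $\hat\E$ for the sample average. Outside an event of
probability at most $2(2kB/\varepsilon+1)e^{-N\varepsilon^2/(2B^2)}\le\delta$, every cell has
$\hat\E\,\overline\ell_J\le\E\overline\ell_J+\varepsilon/2$ and
$\hat\E\,\underline\ell_J\ge\E\underline\ell_J-\varepsilon/2$. Then, for $t\in J$,
\[
  L(t)-\varepsilon\ \le\ \E\underline\ell_J-\tfrac\varepsilon2\ \le\ \hat L(t)\ \le\
  \E\overline\ell_J+\tfrac\varepsilon2\ \le\ L(t)+\varepsilon .
\]
\done

\subsection{Proof of Lemma~\ref{lem:test}}
Put $\chi=(p_+-p_-)^2/(p_-(1-p_-))$. Under $p_-$, the likelihood ratio of one toss has second
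moment $p_+^2/p_-+(1-p_+)^2/(1-p_-)=1+\chi$. Let $Z$ be the likelihood ratio of all $N$ tosses, and
let $\varphi\in[0,1]$ be the acceptance probability given the tosses. By Cauchy--Schwarz,
\[
  \tfrac9{16}\le(\E_+\varphi)^2=(\E_-[\varphi Z])^2\le\E_-[\varphi^2]\,\E_-[Z^2]
  \le\tfrac14(1+\chi)^N .
\]
Hence $N\chi\ge\ln\frac94>\frac45$. \done

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\emph{Pseudo-dimensions.} On $m$ instances, the vector of cut counts of a $k$-cut family changes
at most $mk$ times as $t$ grows. Shattering therefore needs $2^m\le mk+1$, so $m=O(\log K)$ for
both classes.

\emph{Part (1).} Each LP constraint has at most $f(I)$ terms, so the sets with
$x^\star_S\ge1/f(I)$ form a cover. This cover survives every accepted threshold and costs at most
$f\sum_Sc_Sx^\star_S\le f\,\OPT(I)$. A completed solve thus has loss at most $f$, and every other
run has loss at most $\alpha$. Now apply Proposition~\ref{prop:uc}.

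\emph{Part (3).} Let $U=\{1,2\}$ with the sets $\{1\},\{2\},U$. Two cost vectors give the
following losses $\ell^+_t$.
\begin{center}
\begin{tabular}{lccccc}\toprule
 & & & $t\le1$ & $1<t\le2$ & $t>2$\\
 & costs & $\OPT$ & (commit all) & (commit $U$) & (greedy only)\\\midrule
$I_0$ & $(1,3,3)$ & $3$ & $7/3$ & $1$ & $4/3$\\
$I_1$ & $(1,1,R)$ & $2$ & $1+R/2$ & $R/2$ & $1$\\\bottomrule
\end{tabular}
\end{center}
For the last column, greedy on $I_0$ buys $\{1\}$ and then pays $3$ for either remaining set. On
$I_1$ it buys the two singletons. Both instances have frequency $2$ and spread at most $R$.

Let $\Dc_p$ draw $I_1$ with probability $p$ and $I_0$ otherwise. Committing everything is worse
than committing $U$ on both instances, and the other two choices differ by
\[
  L(2)-L(3)=p\Big(\frac R2-1\Big)-\frac{1-p}3=\frac13\Big(\frac pq-1\Big),
  \qquad q:=\frac2{3R-4}\le\frac6{5R}\le\frac25 .
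\]
For $p_\pm=(1\pm6\varepsilon)q\in(0,1)$ the difference is $\pm2\varepsilon$. So an
$\varepsilon$-optimal threshold exceeds $2$ under $\Dc_{p_+}$ and does not under $\Dc_{p_-}$.
Accepting when the learned threshold exceeds $2$ is therefore a test as in Lemma~\ref{lem:test}.
Since $p_-\ge q/2$ and $1-p_-\ge\frac35$,
\[
  N\ \ge\ \frac45\cdot\frac{3q/10}{(12\varepsilon q)^2}=\frac1{600\,q\,\varepsilon^2}
  \ \ge\ \frac R{720\,\varepsilon^2}.
\]

On either instance an LP optimum has the form $(1-z,1-z,z)$ with $z\in[0,1]$. Its cost is affine
in $z$, with nonzero slope $-1$ or $R-2$. So $x^\star$ is the indicator of an optimal cover, which
survives pruning, and $\ell_\tau=1$ for $\tau\in(0,\frac12]$.

\emph{Part (2).} Every output costs at most $Kc_{\max}$, and $\OPT\ge c_{\min}$. The loss is thus
at most $KR$, and Proposition~\ref{prop:uc} applies. Conversely, take $K-1$ singletons of cost $R$
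and their union at cost $1$. A low enough threshold buys all of them, for a loss of $1+(K-1)R$.
Finally, by part (3), learning to accuracy $\frac1{12}$ with probability $\frac34$ on all
distributions would need $N\ge R/5$ for every $R\ge3$. No finite $N$ does this, so no finite $N$
gives $(\frac1{24},\frac14)$-uniform convergence either. \done

\subsection{Proof of Theorem~\ref{thm:spread}}
\emph{(i)} When $u$ elements are uncovered, some set of an optimal cover costs at most $\OPT/u$ per
new element. Each greedy purchase therefore costs at most $\OPT$, and greedy alone has loss at
most $K$. Letting $t\to\infty$, bounded convergence gives $L^\star:=\inf L\le K$.

We use the following Chernoff bound. For an average $\bar X$ of $N$ i.i.d.\ variables in $[0,M]$
with mean $\mu$, the probability of $\bar X\ge a$ when $a>\mu$, and of $\bar X\le a$ when
$0<a<\mu$, is at most
\[
  \exp\Big(-\frac{N(\mu-a)^2}{2M\max(\mu,a)}\Big).
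\]
This is Theorem 1 of \citet{hoeffding}, with the binary relative entropy bounded by
$\mathrm{kl}(x\Vert y)\ge(x-y)^2/(2\max(x,y))$. Take $M=KR$ and $a=L^\star+\varepsilon/2$. If
$|\mu-a|\ge\varepsilon/4$, then
\[
  \frac{(\mu-a)^2}{\max(\mu,a)}\ \ge\ \frac{(\varepsilon/4)^2}{a+\varepsilon/4}\ \ge\
  \frac{\varepsilon^2}{32K},
\]
so the probability is at most $\rho:=\exp(-N\varepsilon^2/(64K^2R))$.

Fix $t^\star$ with $L(t^\star)\le a-\varepsilon/4$, and take the cells of Lemma~\ref{lem:cells}
for $w=\varepsilon/4$. Call a cell \emph{bad} if it contains a threshold that is not
$\varepsilon$-optimal. A bad cell has
$\E\underline\ell_J\ge L^\star+3\varepsilon/4=a+\varepsilon/4$. So, outside an event of
probability at most $(4K^2R/\varepsilon+2)\rho\le\delta$, we have
$\hat L(t^\star)<a<\hat\E\,\underline\ell_J$ for every bad cell $J$. No minimizer of $\hat L$ then
lies in a bad cell.

\emph{(ii)} Use the distributions $\Dc_p$ of Appendix~\ref{pf:main} with $p_\pm=\frac12\pm\gamma$,
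where $\gamma=4\varepsilon/(R-2)\le\frac19$. Under them $L(2)=(R+2)/4\pm2\varepsilon$. Given
$(\varepsilon,\frac14)$-uniform convergence, accepting when $\hat L(2)>(R+2)/4$ is a test as in
Lemma~\ref{lem:test}. Hence
\[
  N\ \ge\ \frac45\cdot\frac{1/4-1/81}{4\gamma^2}\ \ge\ \frac{4}{85\gamma^2}
  =\frac{(R-2)^2}{340\,\varepsilon^2}.
\]
\done

\subsection{Proof of Proposition~\ref{prop:logfree}}
Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and let $p\ge4$. We use Khintchine's
inequality $\|\langle\sigma,v\rangle\|_p\le\sqrt p\,|v|_2$ and the symmetrization inequality
\citep[Lemma 2.3.1]{vdvw}
\[
  \Big\|\sup_t|\hat L(t)-L(t)|\Big\|_p\le
  \frac2N\Big\|\sup_t\Big|\sum_i\sigma_i\ell_t(I_i)\Big|\Big\|_p .
\]
Fix the sample and choose $r$ with $N\le2^r<2N$. Each coordinate of $(\ell_t(I_i))_i$ changes at
most $k$ times. These vectors therefore all occur in a sequence $v_0,\dots,v_{k2^r}$ in $[0,B]^N$
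that changes at most one coordinate per step.

By the binary expansion of $j$, the vector $v_j$ is a sum of at most one term of each scale
$s\le r$. At scale $r$ the term is a vector $v_{m2^r}$, and at scale $s<r$ it is a difference
$v_{(m+1)2^s}-v_{m2^s}$. Scale $s$ has at most $2k2^{r-s}$ possible terms, each of Euclidean norm
at most $B2^{s/2}$. Bounding the $p$th power of a maximum by the sum of $p$th powers gives
\[
  \Big\|\max_j|\langle\sigma,v_j\rangle|\Big\|_p
  \le\sum_{s=0}^r(2k2^{r-s})^{1/p}B\sqrt{p\,2^s}
  \le(2k)^{1/p}B\sqrt{2pN}\sum_{i\ge0}2^{-i/4}.
\]
Take $p=\max\{4,\ln(2k/\delta)\}$, so that $(2k)^{1/p}\le e$. Then $\sup_t|\hat L(t)-L(t)|$ has
$p$-norm $O(B\sqrt{p/N})$. By Markov's inequality, it exceeds $e$ times that norm with probability
at most $e^{-p}\le\delta$. \done

\subsection{Proof of Proposition~\ref{prop:margin}}
Greedy completion adds $a_i$ to an uncovered edge, and it stops on a triangle once two vertices
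are present. So buying a set $Q$ and completing it costs $\OPT+X$, where $\OPT=n+2g$ and
\[
  X=\sum_{i=1}^n\Big((C-1)\mathbf 1\{b_i\in Q\}+\mathbf 1\{a_i,b_i\in Q\}\Big)
  +\sum_{\text{triangles }T}\mathbf 1\{T\subseteq Q\}.
\]
For $\theta>\frac12$ the set $Q$ contains only vertices $a_i$, so $X=0$. For $\theta=0$ the three
indicators have means $\eta$, $\eta(1-\eta)$ and $\eta(1-\eta)^2$. The law of large numbers then
gives $X/n\to h(\eta)$ in probability. The loss $1+\min(X,g)/(n+2g)$ is bounded, so its
expectation has the stated limit.

The claims about the shape follow from $h(0)=0$, $h'(0)=C+\beta$ and $h(1)=C-1$. For the last one
take $C=\beta=2$. Then $h\le1+\frac8{27}<\beta$ on $[0,1]$, and
$h(\frac23)=\frac{28}{27}>h(1)$. \done

\end{document}
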